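\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Critical exponents for robust pointwise second-order necessary conditions in nearly singular stochastic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

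\begin{abstract}
\noindent
We study a stochastic control problem whose cost is a supremum over a weakly compact convex set of priors on a family $\Gamma$ of models. The control region is convex, and the control enters drift and diffusion. The coefficients may be random and satisfy standard $C^{2,1}$ bounds. The known pointwise second-order necessary condition for this problem assumes exact singularity, monotonicity and Malliavin differentiability. We drop these three assumptions and, for a single prior, bound the $L^1$ norm of the violation of the condition in terms of the distance from singularity.

Suppose that an optimal control can be varied both ways along a direction in which the Legendre form is at most $\eps$. For finite $\Gamma$ the violation is $O(\eps\log(1/\eps))$, and this order is attained. If $\Gamma$ has covering numbers $O(r^{-k})$ and the coefficients are Lipschitz in the model, the violation is $O(\eps^\vartheta)$ for every $\vartheta<8/(k^2+4k+8)$. An example with random coefficients excludes every larger exponent. When the diffusion is free of the control, the critical exponent is $2/(k+2)$ instead. For one-sided directions and near-optimal controls we prove weaker bounds. For the $k$-dimensional families above they are negative powers of a logarithm, with critical exponent $2/k$.
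\end{abstract}

\noindent{\bf AMS subject classifications}. 93E20, 49K45, 60H10

\medskip
\noindent{\bf Key Words}. Stochastic optimal control, Model uncertainty, Second-order necessary conditions, Nearly singular controls, Log-determinant estimates

\section{Introduction}

The maximum principle carries little information at a singular control, that is, one at which the gradient and the Hessian of the Hamiltonian in the control variable vanish. Pointwise second-order conditions were introduced to test such controls; see \cite{GK,Jac} for deterministic systems. For stochastic systems, Tang \cite{Tang} treated diffusions that are free of the control, and Bonnans and Silva \cite{BS} obtained conditions in integral form. Zhang and Zhang \cite{ZZ1,ZZ2} reached pointwise conditions for controlled diffusions by assuming Malliavin differentiability. Their method was extended in \cite{FZZ,LZZ}.

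We work under the model uncertainty of Hu and Wang \cite{HW}. Each model $\gamma\in\Gamma$ has its own state equation
\begin{equation}\label{state}
\mathrm dx_\gamma=b_\gamma(t,x_\gamma,u)\dd t+\sigma_\gamma(t,x_\gamma,u)\dd W,\qquad x_\gamma(0)=x_0\in\R^n .
\end{equation}
Given a set $\Lambda$ of priors on $\Gamma$, one minimizes
\begin{equation}\label{cost}
J(u)=\sup_{\lambda\in\Lambda}J(u;\lambda),\qquad
J(u;\lambda)=\int_\Gamma\E\Big[\int_0^Tf_\gamma(t,x_\gamma,u)\dd t+h_\gamma(x_\gamma(T))\Big]\lambda(\mathrm d\gamma)
\end{equation}
over controls with values in a convex set $U$.

The closest earlier result is due to Jing \cite[Theorem 3.11]{Jing}. It states that for a singular optimal control $\bar u$ there is a worst-case prior $\lambda^*$ such that, for $e=v-\bar u$ and $v\in U$,
\begin{equation}\label{jing}
\int_\Gamma\Big[\ip{\mathbb S_\gamma\partial_ub_\gamma e}{e}+\ip{\nabla\mathbb S_\gamma\partial_u\sigma_\gamma e}{e}-\ip{\mathbb S_\gamma\partial_u\sigma_\gamma e}{\nabla\bar u}\Big]\lambda^*(\mathrm d\gamma)\le0\quad\text{a.e.}
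\end{equation}
Here $\mathbb S_\gamma$ is built from the adjoint processes, and $\nabla$ is the Malliavin derivative on the diagonal. Besides singularity, that theorem assumes a monotonicity condition (H5), which prescribes the sign of the second variation in every model. It also assumes a condition (H6) on the Malliavin regularity of $\bar u$ and $\mathbb S_\gamma$.

Singularity is an exact identity, and it is not stable under small changes of the problem, such as adding $\eps|u|^2$ to the running cost. The pointwise theorems above say nothing once it fails. Our aim is to find what remains true in that case. We use the matrix
\[
G=\int_\Gamma\mathbb S_\gamma(\partial_ub_\gamma-\partial_x\sigma_\gamma\partial_u\sigma_\gamma)\,\lambda^*(\mathrm d\gamma),
\]
which contains no Malliavin derivative. Under the hypotheses of \cite{Jing}, $\ip{Ge}{e}$ equals the left side of \eqref{jing}; see Remark \ref{remJ}. For a process $e$ with $|e|\le1$ we estimate the \emph{violation}
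\[
\cV(e)=\E\int_0^T\ip{Ge}{e}^+\dd t .
\]
We assume the basic hypotheses (H1)--(H4) of Section \ref{secmain}, but neither singularity, nor (H5), nor (H6). The table lists our bounds up to constants.

\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{l|l|l}
& One-sided $e$, any $\bar u$ & Two-sided $e$, optimal $\bar u$\\
& (Theorem \ref{thm1}) & (Theorem \ref{thm2})\\ \hline
$\Gamma$ finite, $N=n|\Gamma|$ & $\eta^{c/N}$ & $N\eps\log(1/\eps)$\\
Lipschitz family of dimension $k$ & $(\log\frac1\eta)^{-\vartheta}$, $\vartheta<\frac2k$ & $\eps^\vartheta$, $\vartheta<\frac{8}{k^2+4k+8}$\\
the same, with $\partial_u\sigma=0$ & as above & $\eps^{2/(k+2)}\log(1/\eps)$
\end{tabular}
\end{center}

\noindent
Here $\eps$ bounds the Legendre form in the direction $e$, and $\eta$ bounds the sum of the optimality gap and the $L^1$ defect of singularity. Letting $\eta\to0$ gives Jing's theorem without (H5) and (H6).

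The order $N\eps\log(1/\eps)$ is attained, and none of the three exponents involving $k$ can be increased. So control in the diffusion does not change the rate for finitely many models, but it strictly lowers the critical exponent for a continuum of models. The example that shows this has random coefficients, which are allowed here and in \cite{ZZ1} but not in \cite{Jing}. We do not decide the endpoint values of $\vartheta$. In the entry $\eta^{c/N}$ we identify only the order $1/N$ of the exponent.

We close with the method and its sources. The main new step is Proposition \ref{key}. It constructs a family of feedback variations whose covariance solves a nonlinear matrix equation, and it controls their size through the deficit in Fischer's determinant inequality. No needle variation or Lebesgue differentiation is used. The estimates of Section \ref{secdet} are borrowed from stochastic regression and bandit theory \cite{LW,APS,SKKS}; see \cite{FSB} for continuous time. The asymptotic independence in Lemma \ref{osc} is of the kind studied by Rootz\'en \cite{Roo}. The common prior comes from the classical idea that atomless noise can replace randomization \cite{DWW}; see \cite{PTZ} for a related duality in stochastic control. First-order conditions for near-optimal stochastic controls were established by Zhou \cite{Zhou}.

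Section \ref{secdet} collects facts on determinants. Section \ref{secmain} gives the setting and the results, and Section \ref{secex} the examples. The two theorems are proved in Sections \ref{secp1} and \ref{secp2}.

\subsection*{Notations}
$W$ is a one-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$. Processes are progressively measurable, and ``a.e.'' refers to $\mathrm dt\otimes\mathrm d\mathbb P$. We put $\|X\|_p=(\E\int_0^T|X|^p\dd t)^{1/p}$. In a Hilbert space, $xy^\top$ is the operator $\ip{y}{\cdot}x$. For an orthogonal projection $\Pi$ we write $\Pi^\perp=I-\Pi$.

\section{Preliminaries on determinants}\label{secdet}

A positive definite matrix $\Sigma$ with diagonal blocks $\Sigma_{11},\Sigma_{22}$ satisfies
\begin{equation}\label{fischer}
\det\Sigma\le\det\Sigma_{11}\det\Sigma_{22},\qquad(\Sigma^{-1})_{22}\ge\Sigma_{22}^{-1}.
\end{equation}
The first is Fischer's inequality, and both follow from the Schur complement formula.

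Let $X$ take values in a separable Hilbert space, with $\|X\|_2<\infty$. Let $V_0$ be a deterministic bounded positive operator with bounded inverse. Using the Fredholm determinant, define
\[
\ell(V_0;X)=\log\det\Big(I+V_0^{-1}\E\int_0^TXX^\top\dd t\Big),\qquad V(t)=V_0+\int_0^tXX^\top\dd s .
\]

\begin{lem}\label{det}
\emph{(i)} $\E\int_0^T\ip{V^{-1}X}{X}\dd t=\E\log\det(V_0^{-1}V(T))\le\ell(V_0;X)$.

\emph{(ii)} If $|\phi|\le1$ and $M=\int_0^\cdot\phi X\dd W$, then $\E\ip{V(t)^{-1}M(t)}{M(t)}\le\ell(V_0;X)$ for all $t$.

\emph{(iii)} If $\Pi$ has rank at most $N$ and $s,s'>0$, then
\[
\ell(s\Pi+s'\Pi^\perp;X)\le N\log(1+\|X\|_2^2/s)+\|\Pi^\perp X\|_2^2/s'.
\]
\end{lem}
\begin{proof}
For (i), differentiate $\log\det(V_0^{-1}V(t))$ and use the concavity of $\log\det$. By It\^o's formula, the nonnegative process $\ip{V^{-1}M}{M}$ has drift $\phi^2\ip{V^{-1}X}{X}-\ip{V^{-1}M}{X}^2$. Localization, Fatou's lemma and (i) give (ii). For (iii), apply Fischer's inequality to $I+V_0^{-1/2}(\E\int_0^T XX^\top\mathrm dt)V_0^{-1/2}$; it extends to this operator by finite-rank approximation. On the second block use $\log\det(I+Z)\le\operatorname{tr}Z$.
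\end{proof}

\section{Formulation and main results}\label{secmain}

Fix $p_0\ge4$. Let $\cU$ be the set of $U$-valued processes with $\|u\|_{p_0}<\infty$. We suppose that $\inf_\cU J>-\infty$, and we make the following assumptions throughout.
\begin{description}
\item[(H1)] $U\subset\R^m$ is nonempty and convex.
\item[(H2)] $(\Gamma,\mathsf d)$ is a Polish space, and $\Lambda$ is a nonempty, convex, weakly compact set of probability measures on it.
\item[(H3)] $b_\gamma,\sigma_\gamma,f_\gamma$ are progressively measurable in $(t,\omega)$, and $h_\gamma$ is $\mathcal F_T$-measurable. All four are $C^2$ in $(x,u)$, with Hessians that are bounded by $L$ and $L$-Lipschitz. The functions $b_\gamma,\sigma_\gamma$ and their gradients are bounded by $L$. Moreover $|f_\gamma|\le L(1+|x|^2+|u|^2)$ and $|\partial_{(x,u)}f_\gamma|\le L(1+|x|+|u|)$, and $h_\gamma$ obeys the same bounds without $u$.
\item[(H4)] Let $\varphi$ be any of $b,\sigma,f,h$ or their derivatives in $(x,u)$ up to order two. For each $r>0$ there is a deterministic modulus $\omega_r$ with $|\varphi_\gamma-\varphi_{\gamma'}|\le\omega_r(\mathsf d(\gamma,\gamma'))$ whenever $|x|\le r$.
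\end{description}
These are the basic assumptions of \cite{Jing}, with random coefficients allowed. We have made explicit the Lipschitz bound on $\partial_{xx}h$, which is used in \cite[Proposition 3.2]{Jing}. Some statements use one more condition, in which $k>0$ is real.
\begin{description}
\item[(L$_k$)] For $0<r\le1$, $\Gamma$ is covered by at most $Lr^{-k}$ closed balls of radius $r$. The functions in (H4) satisfy $|\varphi_\gamma-\varphi_{\gamma'}|\le L(1+|x|^2)\,\mathsf d(\gamma,\gamma')$.
\end{description}
H\"older dependence of order $\alpha\le1$ is included: replace $\mathsf d$ by $\mathsf d^\alpha$ and $k$ by $k/\alpha$.

\begin{prop}\label{prior}
There is $\lambda^*\in\Lambda$ with $\inf_\cU J(\cdot\,;\lambda^*)=\inf_\cU J$. Consequently
\begin{equation}\label{gap}
J(u;\lambda^*)-J(\bar u;\lambda^*)\ge-\big(J(\bar u)-\inf\nolimits_\cU J\big)\qquad\text{for all }u,\bar u\in\cU,
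\end{equation}
and $J(\bar u;\lambda^*)=J(\bar u)$ for every optimal $\bar u$.
\end{prop}
\begin{proof}
Let $c_\gamma(u)$ be the random variable in brackets in \eqref{cost}. By (H3), (H4) and the standard stability estimate for \eqref{state}, the map $\gamma\mapsto c_\gamma(u)$ is bounded and continuous into $L^1(\Omega)$. Thus $J(u;\cdot)$ is affine and continuous on $\Lambda$. We claim that the uniform closure $\mathcal M$ of $\{J(u;\cdot):u\in\cU\}$ is convex.

Take $u_0,u_1\in\cU$ and $p\in(0,1)$. For $r\in(0,T)$ choose $E_r\in\mathcal F_r$ with $\mathbb P(E_r)=p$. Let $u_1^r$ equal $u_0$ on $[0,r]$ and $u_1$ afterwards. Then $u^r=1_{E_r}u_1^r+1_{E_r^c}u_0$ belongs to $\cU$, and pathwise uniqueness gives
\[
c_\gamma(u^r)=1_{E_r}c_\gamma(u_1^r)+1_{E_r^c}c_\gamma(u_0).
\]
As $r\to0$ we have $\|u_1^r-u_1\|_4\to0$, so $\sup_\gamma\E|c_\gamma(u_1^r)-c_\gamma(u_1)|\to0$. For $\xi\in L^1(\Omega)$, backward martingale convergence and Blumenthal's law give
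\[
|\E[(1_{E_r}-p)\xi]|\le\E\big|\E[\xi|\mathcal F_r]-\E\xi\big|\to0 .
\]
This convergence is uniform on compact subsets of $L^1(\Omega)$. Since $\Lambda$ is tight, $J(u^r;\cdot)$ tends to $pJ(u_1;\cdot)+(1-p)J(u_0;\cdot)$ uniformly on $\Lambda$. This proves the claim.

Lemma \ref{sion}, applied to $(\Psi,\lambda)\mapsto\Psi(\lambda)$ on $\mathcal M\times\Lambda$, now yields $\lambda^*$. The remaining assertions follow from $J(\bar u;\lambda^*)\le J(\bar u)$.
\end{proof}

We fix this $\lambda^*$ and a control $\bar u\in\cU$, not necessarily optimal, with $\|\bar u\|_4\le K$. The \emph{data} are $T,x_0,n,m,L,K$. Constants $C$ depend only on the data and on the exponents in use, unless stated otherwise.

Evaluate all coefficients along $\bar u$ and its state $\bar x_\gamma$. Put $H_\gamma=\ip{P_{1,\gamma}}{b_\gamma}+\ip{Q_{1,\gamma}}{\sigma_\gamma}-f_\gamma$. With the index $\gamma$ omitted, the adjoint processes and the fundamental matrix solve
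\begin{align*}
\mathrm dP_1&=-(\partial_xb^\top P_1+\partial_x\sigma^\top Q_1-\partial_xf)\dd t+Q_1\dd W,\\
\mathrm dP_2&=-(\partial_xb^\top P_2+P_2\partial_xb+\partial_x\sigma^\top P_2\partial_x\sigma+\partial_x\sigma^\top Q_2+Q_2\partial_x\sigma+\partial_{xx}H)\dd t+Q_2\dd W,\\
\mathrm d\Phi&=\partial_xb\,\Phi\dd t+\partial_x\sigma\,\Phi\dd W,
\end{align*}
with $P_1(T)=-\partial_xh$, $P_2(T)=-\partial_{xx}h$ and $\Phi(0)=I$. As in \cite{ZZ1,Jing}, let
\[
\mathbb S=\partial_{xu}H+\partial_ub^\top P_2+\partial_u\sigma^\top Q_2+\partial_u\sigma^\top P_2\partial_x\sigma .
\]
This defines the quantities $G$ and $\cV$ of the introduction. The gradient and the Legendre form are
\[
F=-\int_\Gamma\partial_uH_\gamma\,\lambda^*(\mathrm d\gamma),\qquad
R=-\int_\Gamma\big(\partial_{uu}H_\gamma+\partial_u\sigma_\gamma^\top P_{2,\gamma}\partial_u\sigma_\gamma\big)\lambda^*(\mathrm d\gamma).
\]
An optimal control that is singular in the sense of \cite[Definition 3.7]{Jing} has $F=0$ and $R=0$, because $\lambda^*$ is a worst-case prior for it.

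\begin{defi}
A \emph{direction} is an $\R^m$-valued process $e$ with $|e|\le1$. It is \emph{one-sided} if $\bar u+e\in U$. It is \emph{two-sided} if there is a process $s_0>0$ such that $\bar u+se\in U$ whenever $|s|\le s_0$.
\end{defi}

If $\bar u$ takes values in the interior of $U$, every direction is two-sided. To a direction $e$ we attach three processes with values in $\cH=L^2(\Gamma,\lambda^*;\R^n)$:
\[
A_\gamma=(\mathbb S_\gamma\Phi_\gamma)^\top e,\qquad
B_\gamma=\Phi_\gamma^{-1}(\partial_ub_\gamma-\partial_x\sigma_\gamma\partial_u\sigma_\gamma)e,\qquad
D_\gamma=\Phi_\gamma^{-1}\partial_u\sigma_\gamma e .
\]
Then $q:=\ip AB=\ip{Ge}e$, so that $\cV(e)=\|q^+\|_1$.

\begin{prop}\label{reg}
We have $\|A\|_2\le C$ and $\|B\|_p+\|D\|_p\le C_p$ for all $p<\infty$. For each $\rho\in(0,1]$ there is an orthogonal projection $\Pi_\rho$ in $\cH$, of rank at most $N(\rho)$, such that
\[
\|\Pi_\rho^\perp A\|_2+\|\Pi_\rho^\perp B\|_2+\|\Pi_\rho^\perp D\|_2\le C\rho .
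\]
The number $N(\rho)\in[1,\infty)$ depends only on $\rho$, the data, $(\Gamma,\Lambda)$ and the moduli in \emph{(H4)}. If $\Gamma$ is finite, one can take $N(\rho)=n|\Gamma|$. Under \emph{(L$_k$)} one can take $N(\rho)=C\rho^{-k}$, and also $\|\Pi_\rho^\perp D\|_p\le C_p\rho$ for all $p<\infty$.
\end{prop}
\begin{proof}
We use the standard $L^p$ estimates for forward and backward equations \cite[Theorems 3.4.3 and 4.4.4]{Zha}. Uniformly in $\gamma$, the suprema in time of $|\bar x_\gamma|$ and $|\Phi_\gamma^{\pm1}|$ have moments of all orders. Likewise $\sup_t|P_{i,\gamma}|$ and $(\int_0^T|Q_{i,\gamma}|^2\mathrm dt)^{1/2}$ are bounded in $L^4(\Omega)$. H\"older's inequality gives the first bounds, for each $\gamma$ and hence in $\cH$.

Call a quantity \emph{small} if it is bounded by a modulus of $\mathsf d(\gamma,\gamma')$ that depends only on the data and (H4), and by $C\mathsf d(\gamma,\gamma')$ under (L$_k$). Every $L^p$ norm of $\sup_t|\bar x_\gamma-\bar x_{\gamma'}|$ is small. Therefore the first and second derivatives of the coefficients, evaluated along the two trajectories, differ by at most a random variable $\Delta$ all of whose $L^p$ norms are small. Under (H4), both facts follow by splitting according to whether $\sup_t|\bar x_\gamma|\le r$ and then taking $r$ large.

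It follows that $\sup_t|\Phi_\gamma^{\pm1}-\Phi_{\gamma'}^{\pm1}|$ is small in every $L^p$. Next apply the backward estimate in $L^3$ to the difference of the first adjoint equations, and then to that of the second, using $\Delta\in L^{12}$. This shows that $\mathbb S_\gamma-\mathbb S_{\gamma'}$ is small in $L^3(\Omega;L^2(0,T))$. Hence
\[
\|A_\gamma-A_{\gamma'}\|_2,\qquad\|B_\gamma-B_{\gamma'}\|_p,\qquad\|D_\gamma-D_{\gamma'}\|_p
\]
are small. This continuity in $\gamma$ also provides jointly measurable versions of all the processes.

Let $\Pi$ be the conditional expectation with respect to a finite partition $(\Gamma_i)$ of $\Gamma$. Omitting null cells, Jensen's inequality gives, for $p\ge2$,
\[
\|\Pi^\perp X\|_p^p\le\sum_i\frac1{\lambda^*(\Gamma_i)}\int_{\Gamma_i}\int_{\Gamma_i}\|X_\gamma-X_{\gamma'}\|_p^p\,\lambda^*(\mathrm d\gamma)\lambda^*(\mathrm d\gamma').
\]
Under (L$_k$), use at most $L\rho^{-k}$ cells of diameter at most $2\rho$. In general, choose a compact set whose complement has measure at most $\rho^2$ for all $\lambda\in\Lambda$. Partition it finely enough, and add its complement as one cell. For finite $\Gamma$ take $\Pi_\rho=I$.
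\end{proof}

For bounded scalar processes $\phi,\psi$ define
\begin{equation}\label{form}
z^\psi(t)=\int_0^t\psi\,(B\dd s+D\dd W),\qquad
\cQ(\phi,\psi)=\E\int_0^T\phi\ip A{z^\psi}\dd t,\qquad \cQ(\phi)=\cQ(\phi,\phi).
\end{equation}

\begin{prop}\label{exp}
Let $|\phi|\le1$ and $s\in(0,1]$, and suppose that $\bar u+s\phi e\in U$. Then, with a remainder at most $Cs^3$,
\[
J(\bar u+s\phi e;\lambda^*)-J(\bar u;\lambda^*)=\E\int_0^T\Big[s\phi\ip Fe+\frac{s^2}2\phi^2\ip{Re}e\Big]\mathrm dt-s^2\cQ(\phi)+O(s^3).
\]
\end{prop}
\begin{proof}
For a single model this is the expansion of \cite[Proposition 3.2]{ZZ1} in the direction $v=\phi e$. Its mixed term is $-s^2\E\int_0^T\ip{\mathbb Sy_1}{v}\mathrm dt$, where $y_1$ is the first variation of the state. By variation of constants, $y_{1,\gamma}=\Phi_\gamma z^\phi_\gamma$.

The proof there does not use optimality. It consists of Taylor's formula and exact duality identities, so only the size of the remainder needs comment. Let $\delta x$ be the increment of the state and $y_2$ its second variation. Since $|v|\le1$, the suprema of $|\delta x|$, $|\delta x-sy_1|$ and $|\delta x-sy_1-\frac{s^2}2y_2|$ are at most $C_ps$, $C_ps^2$ and $C_ps^3$ in every $L^p$ \cite[Proposition 3.1]{ZZ1}. The Hessians of $f,h$ are bounded and Lipschitz, and their gradients along $(\bar x,\bar u)$ are bounded in $L^2$ by $C$. So the remainder is at most $Cs^3$, uniformly in $\gamma$. Now integrate with respect to $\lambda^*$.
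\end{proof}

The first result applies to an arbitrary admissible control.

\begin{thm}\label{thm1}
Assume \emph{(H1)--(H4)}. Let $e$ be a one-sided direction at $\bar u\in\cU$, and let $\eta\in(0,\frac12]$ satisfy
\begin{equation}\label{eta}
J(\bar u)-\inf\nolimits_\cU J+\E\int_0^T\big(\ip Fe^++\ip{Re}e^+\big)\dd t\le\eta .
\end{equation}
Then $\cV(e)\le\varpi(\eta)$, where $\varpi(0+)=0$ and $\varpi$ depends only on the data, $(\Gamma,\Lambda)$ and the moduli in \emph{(H4)}. Moreover:
\begin{itemize}
\item[\rm(i)] If $\Gamma$ is finite and $N=n|\Gamma|$, then $\cV(e)\le C_N\eta^{c/N}$, with an absolute constant $c>0$.
\item[\rm(ii)] Under \emph{(L$_k$)}, $\cV(e)\le C(\log(1/\eta))^{-\vartheta}$ for every $0<\vartheta<2/k$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor}
Assume \emph{(H1)--(H4)} and let $\bar u$ be optimal. For $u\in\cU$ and $v=u-\bar u$, we have $\ip{Gv}v\le0$ a.e.\ on the set $E=\{\ip Fv=\ip{Rv}v=0\}$. In particular, if $\bar u$ is singular, then a.e.
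\begin{equation}\label{point}
\ip{G(w-\bar u)}{w-\bar u}\le0\qquad\text{for all }w\in U .
\end{equation}
\end{cor}
\begin{proof}
The direction $e=1_Ev/(1+|v|)$ satisfies \eqref{eta} for every $\eta>0$, so $\cV(e)=0$. For \eqref{point}, use constant controls from a countable dense subset of $U$.
\end{proof}

Two-sided directions give much better rates. The following is our main result.

\begin{thm}\label{thm2}
Assume \emph{(H1)--(H4)} and let $\bar u$ be optimal. Let $\eps\in(0,\frac12]$, and let $e$ be a two-sided direction with $\ip{Re}e\le\eps$ a.e.
\begin{itemize}
\item[\rm(i)] If $\Gamma$ is finite, then $\cV(e)\le Cn|\Gamma|\,\eps\log(1/\eps)$, with $C$ independent of $\Gamma$.
\item[\rm(ii)] Under \emph{(L$_k$)}, $\cV(e)\le C\eps^\vartheta$ for every $0<\vartheta<\dfrac8{k^2+4k+8}$.
\item[\rm(iii)] Under \emph{(L$_k$)}, if $\partial_u\sigma_\gamma\equiv0$ for all $\gamma$, then $\cV(e)\le C\eps^{2/(k+2)}\log(1/\eps)$.
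\end{itemize}
\end{thm}

\begin{rem}
Theorem \ref{thm2} gives a pointwise condition however large $R$ is. Let $e$ be any two-sided direction, and apply the theorem to $e\sqrt{\eps/(\eps+\ip{Re}e^+)}$. We obtain
\[
\ip{Ge}e\le\mathsf k_\eps\,\big(\eps+\ip{Re}e^+\big)\quad\text{a.e.}
\]
for a process $\mathsf k_\eps\ge0$ such that $\eps\|\mathsf k_\eps\|_1$ obeys the bounds of the theorem. For finite $\Gamma$ this reads $\|\mathsf k_\eps\|_1\le Cn|\Gamma|\log(1/\eps)$.
\end{rem}

\begin{rem}\label{remJ}
Let $\bar u$ be singular and optimal. Letting $\eta\to0$ in \eqref{mart} below gives $\ip A{\int_0^\cdot\phi D\dd W}=0$ a.e.\ for all $0\le\phi\le1$. By truncation and scaling, this also holds for $e=w-\bar u$ with $w\in U$. Hence the term called $I_0(\alpha)$ in \cite[Section 6.2]{Jing} vanishes. Under (H6), the limit of $2I_0(\alpha)$ along a sequence $\alpha\to0$ is computed there. It is the difference between the left sides of \eqref{jing} and \eqref{point}, integrated over the test event. The two left sides therefore coincide, and Corollary \ref{cor} contains \cite[Theorem 3.11]{Jing}. This remark is not used in our proofs.
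\end{rem}

\section{Examples showing sharpness}\label{secex}

Take $T=n=m=1$, $x_0=0$ and $\Lambda=\{\lambda\}$. For bounded processes $A,B,D$ let
\[
b_\gamma=B_\gamma(t)u,\qquad\sigma_\gamma=D_\gamma(t)u,\qquad f_\gamma=\tfrac\eps2u^2-A_\gamma(t)ux,\qquad h_\gamma=0 .
\]
Let $U$ be $[-1,1]$ or $[0,1]$, and take $\bar u=0$ and $e=1$. The adjoint processes vanish and $\Phi=1$. So $F=0$, $R=\eps$, and $A,B,D$ agree with the processes of Section \ref{secmain}. Also $J(u)=\frac\eps2\|u\|_2^2-\cQ(u)$. Thus $\bar u$ is optimal, and \eqref{eta} holds with $\eta=\eps$, as soon as
\begin{equation}\label{opt}
\cQ(u)\le\tfrac\eps2\|u\|_2^2\qquad\text{for all }u\in\cU .
\end{equation}
In each example the constant $L$ is independent of $\eps$. Finite sets $\Gamma$ carry the uniform measure.

For (L$_k$) we use $\Gamma_k=\{-1,1\}^{\mathbb N}$ with the uniform product measure. The distance is $\mathsf d(\gamma,\gamma')=2^{-l/k}$, where $l$ is the length of the common initial segment. Then $2r^{-k}$ balls of radius $r$ suffice to cover $\Gamma_k$. A function of the first $l+1$ coordinates that is bounded by $c\,2^{-l/k}$ is $2c$-Lipschitz. Let $\psi_0,\psi_1,\dots$ be the Walsh functions. They are orthonormal, take the values $\pm1$, and $\psi_i$ depends only on the first $l$ coordinates when $i<2^l$.

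\begin{exa}[The order in Theorem \ref{thm2}(i)]
Let $U=[-1,1]$, $\Gamma=\{1,\dots,N\}$, $a=N\eps/4$ and $D=0$. For $(\gamma-1)/N<t\le\gamma/N$ put
\[
A_\gamma(t)=1,\qquad B_\gamma(t)=\frac a{a+\gamma/N-t},
\]
and let both vanish elsewhere. Hardy's inequality on each interval gives $\cQ(u)\le\frac{2a}N\|u\|_2^2$, which is \eqref{opt}. On the other hand,
\[
\cV(e)=\frac{N\eps}4\log\Big(1+\frac4{N^2\eps}\Big).
\]
\end{exa}

\begin{exa}[The exponent in Theorem \ref{thm2}(iii)]\label{ex2}
Let $U=[-1,1]$ and $\Gamma=\Gamma_k$. Put $N=2^l$, $\rho=N^{-1/k}$ and $\psi(t)=\psi_{\lfloor Nt\rfloor}$. Take $A=B=\rho\psi$ and $D=0$. Then
\[
\cQ(u)=\frac{\rho^2}2\sum_{i<N}\E\Big(\int_{i/N}^{(i+1)/N}u\dd t\Big)^2\le\frac{\rho^2}{2N}\|u\|_2^2 .
\]
So \eqref{opt} holds with $\eps=\rho^{k+2}$, and $\cV(e)=\rho^2=\eps^{2/(k+2)}$.
\end{exa}

\begin{exa}[The exponent in Theorem \ref{thm2}(ii)]
Keep $U,\Gamma,N,\rho,\psi$ from Example \ref{ex2}, and introduce a finer scale:
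\[
N'=2^{\lfloor(1+k/4)l\rfloor},\qquad\rho'=(N')^{-1/k},\qquad\tilde\psi(t)=\psi_{N'+\lfloor N't\rfloor},\qquad\kappa=\rho^2/l .
\]
Write $t_*=\lfloor Nt\rfloor/N$, $t_*'=\lfloor N't\rfloor/N'$ and $X(t)=\int_{t_*}^t\tilde\psi\dd W$. Let $\tau$ be the first time, capped at $1$, at which
\[
\max_\gamma|X_\gamma(t)|=l/\sqrt N\qquad\text{or}\qquad|W(t)-W(t_*')|=l/\sqrt{N'} .
\]
There are at most $2N'$ distinct processes $X_\gamma$, and each is a Brownian motion on every interval $[i/N,(i+1)/N)$. Hence $\mathbb P(\tau<1)\le6NN'e^{-l^2/2}$, which tends to $0$. For $t<\tau$ define
\[
A=\frac\rho l\,\psi-\frac{2\kappa}{\rho'}X,\qquad B=\rho\psi,\qquad D=\rho'\tilde\psi,
\]
and set $A=B=D=0$ for $t\ge\tau$. Since $\rho^2/\sqrt N\le\rho'^2$, the second term of $A$ is bounded by $2\rho'$. So (H3) and (L$_k$) hold uniformly in $l$. By orthogonality $\ip AB=\kappa1_{\{t<\tau\}}$, and thus $\kappa/2\le\cV(e)\le\kappa$ for large $l$.

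Let $u\in\cU$ and $Y=\ip A{z^u}$. By orthogonality again, $Y=0$ at each time $i/N$. Between these times and before $\tau$, It\^o's formula gives
\[
\mathrm dY=-\kappa u\dd t-2\kappa Z\dd W,\qquad Z(t)=u(t)\big(W(t)-W(t_*'))+\int_{t_*'}^tu\dd W .
\]
The drift is the sum of $u\ip AB=\kappa u$ and the covariation term $-2\kappa u$. Apply It\^o's formula to $Y^2$ on each interval, stopped at $\tau$, and discard the nonnegative terminal values. Summing, we get
\[
\cQ(u)=\E\int_0^\tau uY\dd t\le2\kappa\,\E\int_0^\tau Z^2\dd t\le\frac{4\kappa(l^2+1)}{N'}\|u\|_2^2 .
\]
Hence \eqref{opt} holds with $\eps=8\kappa(l^2+1)/N'$. As $l\to\infty$,
\[
\frac{\log\cV(e)}{\log\eps}\longrightarrow\frac{2/k}{2/k+1+k/4}=\frac8{k^2+4k+8}.
\]
\end{exa}

\begin{exa}[The exponents in Theorem \ref{thm1}]
Let $U=[0,1]$, $D=0$ and $a\in(0,1)$. Let $w_1,\dots,w_M\in\cH$ be unit vectors, orthogonal to the constant $1$, with $\ip{w_i}{w_j}\le1-a$ for $i\ne j$. On the $i$-th of $M$ equal time intervals put
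\[
A=\rho\big(w_i-(1-a)\big),\qquad B=\rho(w_i+1).
\]
Then $\ip{A(t)}{B(s)}$ equals $\rho^2a$ if $s,t$ lie in the same interval, and is nonpositive otherwise. Since controls are nonnegative, \eqref{opt} holds with $\eps=\rho^2a/M$, while $\cV(e)=\rho^2a$.

If $|\Gamma|=N\ge3$, take $\rho=N^{-1/2}$. A packing of the sphere $S^{N-2}$ gives $M\ge c_Na^{-(N-2)/2}$. Letting $a\to0$, we find $\cV(e)\ge c_N'\eta^{2/N}$.

If $\Gamma=\Gamma_k$, take $\rho=2^{-l/k}$ and $a=\frac12$. By the Gilbert--Varshamov bound there are $M\ge\exp(c2^l)$ functions of the first $l$ coordinates, with values $\pm1$ and pairwise inner products at most $\frac12$. Multiply them by the next coordinate to obtain the $w_i$. Letting $l\to\infty$, we find $\cV(e)\ge c'(\log(1/\eta))^{-2/k}$.
\end{exa}

\section{The proof of Theorem \ref{thm1}}\label{secp1}

Fix $p\in(0,\frac12]$. Let $\chi_j$ be the $T/j$-periodic function that equals $1$ on the first fraction $p$ of each period and $0$ on the rest. Then $\int_0^T\chi_jg\dd t\to p\int_0^Tg\dd t$ for $g\in L^1(0,T)$. Put
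\[
X_j(t)=\int_0^t(\chi_j-p)D\dd W,\qquad Y(t)=\Big(\int_0^t\ip{A(t)}{D(s)}^2\dd s\Big)^{1/2}.
\]

\begin{lem}\label{osc}
As $j\to\infty$, $\|\ip A{X_j}^+\|_1\to\sqrt{p(1-p)/(2\pi)}\,\|Y\|_1$.
\end{lem}
\begin{proof}
Both sides are continuous in $(A,D)$ for the norm $\|\cdot\|_2$, uniformly in $j$. So we may assume that $A$ is bounded and that $D=\sum_iD_i1_{(t_i,t_{i+1}]}$ is a bounded adapted step process. For fixed $t$,
\[
\ip{A(t)}{X_j(t)}=\sum_i\ip{A(t)}{D_i}\,g_{ij},\qquad g_{ij}=\int_{t_i\wedge t}^{t_{i+1}\wedge t}(\chi_j-p)\dd W .
\]
For each $j$ the variables $g_{ij}$ are independent, and jointly Gaussian with $W$. Their covariances with each $W(s)$ tend to zero, and their variances tend to $p(1-p)(t_{i+1}\wedge t-t_i\wedge t)$. Hence they converge in law, jointly with any fixed $\mathcal F_T$-measurable vector, to a Gaussian vector independent of it. Given $(\ip{A(t)}{D_i})_i$, the limit of the sum is therefore centred Gaussian with variance $p(1-p)Y(t)^2$. The second moments are bounded uniformly in $j$ and $t$, so we may take expectations and integrate in $t$.
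\end{proof}

\begin{proof}[The proof of Theorem \ref{thm1}]
Since $\cV(e)\le\|A\|_2\|B\|_2\le C$, we may assume that $\eta$ is small. Put $\zeta=\eta^{1/3}$. By \eqref{gap}, \eqref{eta} and Proposition \ref{exp} with $s=\zeta$,
\begin{equation}\label{one}
\cQ(\phi)\le\eta/\zeta^2+C\zeta\le C\zeta\qquad\text{whenever }0\le\phi\le1 .
\end{equation}

\textbf{Step 1.} We show that $\|Y\|_1\le C\zeta^{1/6}$. Let $\phi_j$ be the indicator of $\{\ip A{X_j}>0\}$, and write $[Z]=\sup_t(\E|Z(t)|^2)^{1/2}$. We have $z^{\chi_j}-X_j=\int_0^\cdot\chi_jB\dd s+p\int_0^\cdot D\dd W$. Up to terms that vanish as $j\to\infty$,
\[
[z^{\phi_j}]\le C,\quad[z^{\chi_j}]\le C\sqrt p,\quad[z^{\chi_j}-X_j]\le Cp,\quad\int_0^T\chi_j(\E|A|^2)^{1/2}\dd t\le Cp .
\]
In the same sense, it follows that
\[
|\cQ(\chi_j)|\le Cp^{3/2},\quad|\cQ(\chi_j,\phi_j)|\le Cp,\quad|\cQ(\phi_j)|\le C,\quad\cQ(\phi_j,\chi_j)\ge\|\ip A{X_j}^+\|_1-Cp .
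\]
Insert $\phi=\frac12(\chi_j+\mu\phi_j)$, with $0<\mu\le1$, into \eqref{one}. Lemma \ref{osc} gives
\[
\mu\sqrt p\,\|Y\|_1\le C(\zeta+p^{3/2}+\mu p+\mu^2).
\]
The choice $\mu=\zeta^{1/2}$, $p=\zeta^{2/3}$ proves the claim.

\textbf{Step 2.} We estimate the martingale part of $\cQ$. Let $0\le\phi\le1$ and $M=\int_0^\cdot\phi D\dd W$. Put $r=\zeta^{1/6}$ and $V=rI+\int_0^\cdot DD^\top\dd s$. Then
\[
\ip AM^2\le\ip{VA}A\ip{V^{-1}M}M=(r|A|^2+Y^2)\ip{V^{-1}M}M .
\]
By Lemma \ref{det}(ii), (iii) and Proposition \ref{reg}, the integral of $|\ip AM|$ over $\{Y\le\sqrt r\}$ is at most
\[
C\sqrt{r\,\ell(rI;D)}\le C\big(\sqrt{N(\rho)}\,r^{1/4}+\rho\big),\qquad\rho\in(0,1].
\]
By Step 1, the complementary set has measure at most $C\zeta^{1/12}$. It contributes at most $C\|A\|_2\|M\|_4\zeta^{1/48}$. Hence
\begin{equation}\label{mart}
\|\ip AM\|_1\le C\zeta',\qquad\zeta':=\inf_{0<\rho\le1}\big(\sqrt{N(\rho)}\,\eta^{1/144}+\rho\big).
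\end{equation}
Note that $\zeta'\to0$ as $\eta\to0$. Combining \eqref{mart} with \eqref{one}, we get
\begin{equation}\label{drift}
\E\int_0^T\!\!\int_0^t\phi(t)\phi(s)\ip{A(t)}{B(s)}\dd s\dd t\le C\zeta'\qquad\text{whenever }0\le\phi\le1 .
\end{equation}

\textbf{Step 3.} We localize in the values of $(A,B)$. Fix $\rho\in(0,1]$ and $\kappa\in(0,\frac15]$. Put $N=N(\rho)$ and
\[
\tilde A=(\Pi_\rho A,-|\Pi_\rho^\perp A|),\qquad\tilde B=(\Pi_\rho B,|\Pi_\rho^\perp B|).
\]
Then $\ip{A(t)}{B(s)}\ge\ip{\tilde A(t)}{\tilde B(s)}$ and $\|q-\ip{\tilde A}{\tilde B}\|_1\le C\rho^2$. The pair $(\tilde A,\tilde B)$ takes values in a space of dimension at most $2N+2$. It lies outside the ball of radius $\kappa^{-2}$ on a set of measure at most $C\kappa^4$. That set contributes at most $C\kappa\|A\|_2\|B\|_4$ to $\cV(e)$.

Partition the ball into at most $(1+4\kappa^{-5})^{2N+2}\le\kappa^{-12N-12}$ Borel cells of diameter at most $\kappa^3$. For the $i$-th cell, let $c_i\le\kappa^{-4}$ be the infimum of $\ip a{b'}$ over all $(a,b),(a',b')$ in the cell. Let $E_i$ be the set on which $(\tilde A,\tilde B)$ lies in this cell, and let $m_i$ be its measure. On $E_i$ we have $\ip{\tilde A}{\tilde B}\le c_i+2\kappa$.

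If $c_i>0$, then \eqref{drift} with $\phi=1_{E_i}$ and Jensen's inequality give $c_im_i^2\le C\zeta'$. So $c_i^+m_i\le C\kappa^{-2}\sqrt{\zeta'}$ for every $i$. Summing over the cells,
\begin{equation}\label{fin1}
\cV(e)\le C\big(\rho^2+\kappa+\kappa^{-26N(\rho)}\sqrt{\zeta'}\big).
\end{equation}

The infimum of the right side over $\rho$ and $\kappa$ tends to zero with $\eta$, which gives $\varpi$. In case (i), let $\rho\to0$, note that $\sqrt{\zeta'}\le C_N\eta^{1/288}$, and take $\kappa=\frac15\eta^{1/(288\cdot27N)}$. In case (ii), $\zeta'\le C\eta^{c}$ for some $c=c(k)>0$. Take $\rho^2=\kappa=(\log(1/\eta))^{-\vartheta}$. Since $\vartheta k/2<1$, we have $N(\rho)\log(1/\kappa)=o(\log(1/\eta))$. So the last term of \eqref{fin1} is at most $C\eta^{c/4}$, and (ii) follows.
\end{proof}

\section{The proof of Theorem \ref{thm2}}\label{secp2}

\subsection{Technical lemmas}

In this subsection $\cH$ is any finite-dimensional Hilbert space, and $A,B,D$ are any bounded $\cH$-valued processes. We put $q=\ip AB$ and assume that the form \eqref{form} satisfies
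\begin{equation}\label{two}
\cQ(\phi)\le\eps\|\phi\|_2^2
\end{equation}
for all bounded $\phi$. By continuity, \eqref{two} then holds whenever $\|\phi\|_2<\infty$. We separate the drift and martingale parts of $z^\phi$ by working in $\cH\oplus\cH$, with
\[
\hat A=(A,A),\qquad\hat B=(B,0),\qquad\hat D=(0,D).
\]
Let $\Sigma_1,\Sigma_2$ be deterministic positive definite operators on $\cH$. Put $\Sigma_0=\Sigma_1\oplus\Sigma_2$ and
\[
\mathcal A=\E\int_0^T\ip{\Sigma_0\hat A}{\hat A}\dd t=\E\int_0^T\ip{(\Sigma_1+\Sigma_2)A}A\dd t .
\]

\begin{lem}\label{cov}
Let $g$ be a bounded $\cH\oplus\cH$-valued process and $w$ a bounded scalar process. Let $\Sigma$ be the symmetric solution of the linear equation
\begin{equation}\label{lin}
\mathrm d\Sigma=(\hat Bc^\top+c\hat B^\top+\mu\hat D\hat D^\top)\dd t+(\hat Dc^\top+c\hat D^\top)\dd W,\qquad\Sigma(0)=\Sigma_0,
\end{equation}
where $c=\Sigma g$ and $\mu=\ip{\Sigma g}g+w^2$. Then
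\[
\E\int_0^T\ip{\hat A}c\dd t\le\eps\,\E\int_0^T\mu\dd t+\Big(\mathcal A\;\E\int_0^T\ip{\Sigma g}g\dd t\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
Let $\epsilon_j(t)$ be $T/j$-periodic, with values $\pm1$ and mean zero. On an auxiliary probability space, with expectation $\tilde\E$, take independent $\xi\sim\mathcal N(0,\Sigma_0)$ and $\xi'\sim\mathcal N(0,1)$. For each value of $(\xi,\xi')$ solve
\[
\mathrm dz=\phi\,(\hat B\dd t+\hat D\dd W),\qquad z(0)=\xi,\qquad\phi=\ip gz+\xi'\epsilon_jw .
\]
Then $\phi$ is adapted and square integrable, and $\ip A{z^\phi}=\ip{\hat A}{z-\xi}$. Put $\Sigma^j=\tilde\E[zz^\top]$ and $y_j=\tilde\E[\xi'z]$. By It\^o's formula, $\Sigma^j$ satisfies \eqref{lin} with $c$ and $\mu$ replaced by
\[
c_j=\tilde\E[\phi z]=\Sigma^jg+w\epsilon_jy_j,\qquad\mu_j=\tilde\E[\phi^2]=\ip{\Sigma^jg}g+w^2+2w\ip g{\epsilon_jy_j}.
\]
Since $\tilde\E[\xi'\xi]=0$, we have $\tilde\E[\phi\ip{\hat A}\xi]\le\ip{\Sigma^jg}g^{1/2}\ip{\Sigma_0\hat A}{\hat A}^{1/2}$. Averaging \eqref{two} over $(\xi,\xi')$ therefore gives the asserted inequality for $(\Sigma^j,c_j,\mu_j)$.

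It remains to let $j\to\infty$. The process $y_j$ starts at $0$ and solves
\[
\mathrm dy_j=(\ip g{y_j}+\epsilon_jw)(\hat B\dd t+\hat D\dd W).
\]
So $\E|y_j(t)-y_j(s)|^2=O(|t-s|)$, uniformly in $j$. Because $\epsilon_j$ has mean zero on each period, $\int_s^t\epsilon_jy_j\dd r\to0$ in $L^2(\Omega)$ for all $s<t$. Thus $\epsilon_jy_j\to0$ weakly in $L^2([0,T]\times\Omega)$. The difference $\Sigma^j-\Sigma$ is the image of $\epsilon_jy_j$ under a bounded linear map between $L^2$ spaces that does not depend on $j$. Hence $(\Sigma^j,c_j,\mu_j)\to(\Sigma,c,\mu)$ weakly, and all three integrals converge.
\end{proof}

\begin{prop}\label{key}
Put $\nu=q^+/(2\eps)$, $\ell_1=\ell(\Sigma_1;\sqrt2B)$ and $\ell_2=\ell(\Sigma_2;\sqrt\nu D)$. Then
\begin{equation}\label{keyeq}
\|q^+\|_1\le4\eps\ell_1+8\eps\ell_2+2\sqrt{\ell_1\mathcal A}.
\end{equation}
\end{prop}

Only $\ell_1$ appears under the square root. This is what produces the critical exponent, since $\ell_2$ will be allowed to be much larger than $\ell_1$.

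\begin{proof}
\textbf{Step 1: the covariance equation.} Let $V=\Sigma_2+\int_0^\cdot\nu DD^\top\dd s$, and let $\theta$ be the indicator of $\{q>0,\ \ip{V^{-1}D}D\le\frac12\}$. By Lemma \ref{det}(i),
\begin{equation}\label{bad}
\E\int_0^T(1-\theta)q^+\dd t\le4\eps\,\E\int_0^T\nu\ip{V^{-1}D}D\dd t\le4\eps\ell_2 .
\end{equation}
Write $\beta=\ip{\Sigma^{-1}\hat B}{\hat B}$ and consider
\begin{equation}\label{nonlin}
\mathrm d\Sigma=\big[2\theta\hat B\hat B^\top+(\nu+2\theta\beta)\hat D\hat D^\top\big]\mathrm dt+\theta(\hat B\hat D^\top+\hat D\hat B^\top)\dd W,\qquad\Sigma(0)=\Sigma_0 .
\end{equation}
The coefficients are locally Lipschitz on the positive definite cone. So for large $j$ there is a unique solution up to $\tau_j$, the exit time from $\{j^{-1}I<\Sigma<jI\}$ capped at $T$. Its diagonal blocks have no martingale part:
\begin{equation}\label{blocks}
\Sigma_{11}=\Sigma_1+2\int_0^\cdot\theta BB^\top\dd s,\qquad\Sigma_{22}=\Sigma_2+\int_0^\cdot(\nu+2\theta\beta)DD^\top\dd s\ge V .
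\end{equation}

\textbf{Step 2: the deficit in Fischer's inequality.} By \eqref{fischer},
\[
\Xi:=\log\det\Sigma_{11}+\log\det\Sigma_{22}-\log\det\Sigma\ge0,\qquad\Xi(0)=0 .
\]
Put $\Delta=\ip{\Sigma^{-1}\hat D}{\hat D}$. Since $\ip{\Sigma^{-1}\hat B}{\hat D}^2\le\beta\Delta$, It\^o's formula shows that $\log\det\Sigma$ has drift
\[
2\theta\beta+(\nu+2\theta\beta)\Delta-\theta\big(\beta\Delta+\ip{\Sigma^{-1}\hat B}{\hat D}^2\big)\ge2\theta\beta+\nu\Delta .
\]
We have $\ip{\Sigma_{22}^{-1}D}D\le\Delta$ by \eqref{fischer}, and $\theta\ip{\Sigma_{22}^{-1}D}D\le\frac12$ by \eqref{blocks}. So $\log\det\Sigma_{22}$ has derivative
\[
(\nu+2\theta\beta)\ip{\Sigma_{22}^{-1}D}D\le\nu\Delta+\theta\beta .
\]
Subtracting, and using Lemma \ref{det}(i) for the first block, we obtain
\begin{equation}\label{energy}
\E\,\Xi(\tau_j)+\E\int_0^{\tau_j}\theta\beta\dd t\le\E\log\det\big(\Sigma_1^{-1}\Sigma_{11}(\tau_j)\big)\le\ell_1 .
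\end{equation}

\textbf{Step 3: no explosion.} By \eqref{energy}, $\sup_j\int_0^{\tau_j}\theta\beta\dd t<\infty$ almost surely. Hence the blocks \eqref{blocks} are bounded along almost every path, and so is the positive matrix $\Sigma$. On the event that $\tau_j<T$ for all $j$, it follows that $\det\Sigma(\tau_j)\to0$. The diagonal blocks are bounded below, so $\Xi(\tau_j)\to\infty$ on this event. By \eqref{energy} and Fatou's lemma the event is null. Thus almost surely $\tau_j=T$ for large $j$.

\textbf{Step 4: conclusion.} Apply Lemma \ref{cov} to the bounded processes
\[
g=\theta\Sigma^{-1}\hat B\,1_{[0,\tau_j]},\qquad w=\sqrt{\nu+\theta\beta}\;1_{[0,\tau_j]} .
\]
The solution of \eqref{lin} is then the solution of \eqref{nonlin} stopped at $\tau_j$. Before $\tau_j$ we have $c=\theta\hat B$, $\ip{\Sigma g}g=\theta\beta$ and $\mu=\nu+2\theta\beta$. Use \eqref{energy} and let $j\to\infty$:
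\[
\E\int_0^T\theta q^+\dd t\le\tfrac12\|q^+\|_1+2\eps\ell_1+\sqrt{\ell_1\mathcal A}.
\]
Adding \eqref{bad} gives \eqref{keyeq}.
\end{proof}

\subsection{The proof of Theorem \ref{thm2}}

\begin{proof}
\textbf{Part 1: reduction to bounded processes in finite dimension.} Let $\phi$ be bounded and supported in $\{s_0\ge1/j\}$. Then $\bar u\pm s\phi e\in\cU$ for small $s$. Add the two expansions given by Proposition \ref{exp}, use \eqref{gap}, and let $s\to0$. This gives $\cQ(\phi)\le\frac\eps2\|\phi\|_2^2$.

Below we use at most two of the projections $\Pi_\rho$, and they are determined by $\eps$ and $k$. Choose finite-rank orthogonal projections $\pi_i\uparrow I$ whose ranges contain the ranges of these. Let
\[
E_{ij}=\Big\{s_0\ge\frac1j,\quad|A|+|B|+|D|\le j,\quad|\pi_i^\perp A|\le\frac\eps{2j(T+\sqrt T)}\Big\}.
\]
If $\phi$ is supported in $E_{ij}$, then $\|z^\phi\|_2\le j(T+\sqrt T)\|\phi\|_2$. So replacing $A$ by $\pi_iA$ changes $\cQ(\phi)$ by at most $\frac\eps2\|\phi\|_2^2$. Hence the bounded triple $1_{E_{ij}}(\pi_iA,\pi_iB,\pi_iD)$ satisfies \eqref{two} in the space $\pi_i\cH$. It also satisfies the bounds of Proposition \ref{reg} for the projections in use, with the same constants.

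The estimates below use only these facts. By Fatou's lemma, first as $i\to\infty$ and then as $j\to\infty$, it suffices to prove them for such a triple. We call it $(A,B,D)$ again, and we write $\cV=\|q^+\|_1$ and $\mathsf l=\log(1/\eps)$. H\"older's inequality gives $\|\sqrt\nu D\|_2^2\le C/\eps$.

\textbf{Part 2: proof of (i).} Take $\Sigma_1=\Sigma_2=\eps^2I$. Lemma \ref{det}(iii) gives $\ell_1+\ell_2\le Cn|\Gamma|\mathsf l$, and $\mathcal A\le C\eps^2$. Now apply \eqref{keyeq}.

\textbf{Part 3: proof of (iii).} For $\kappa\in(0,1)$ put
\[
\rho=\sqrt\kappa,\qquad N=\rho^{-k},\qquad\Sigma_1=\eps^2\Pi_\rho+\frac\kappa N\Pi_\rho^\perp .
\]
By Lemma \ref{det}(iii) and Proposition \ref{reg},
\begin{equation}\label{first}
\ell_1\le CN\mathsf l,\qquad\E\int_0^T\ip{\Sigma_1A}A\dd t\le C\Big(\eps^2+\frac{\kappa^2}N\Big).
\end{equation}
In case (iii), $D=0$ and so $\ell_2=0$. Take $\Sigma_2=\eps^2I$ and $\kappa=\eps^{2/(k+2)}$. Then $\eps N=\kappa$ and $\mathcal A\le C\kappa^2/N$. Thus \eqref{keyeq} gives $\cV\le C\kappa\mathsf l$.

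\textbf{Part 4: proof of (ii).} Take $\kappa=\eps^{8/(k^2+4k+8)}$ and define $\rho,N,\Sigma_1$ as in Part 3, so that \eqref{first} holds. Introduce the second scale
\[
\rho'^2=\frac\kappa{\sqrt N}=\kappa^{1+k/4},\qquad N'=(\rho')^{-k}=\kappa^{-k/2-k^2/8}.
\]
Our choice of $\kappa$ means exactly that $\eps N'=\kappa$. Fix $\iota>0$, and put
\[
M=\eps^{-\iota},\qquad\Sigma_2=\eps^2\Pi_{\rho'}+M\rho'^2\,\Pi_{\rho'}^\perp .
\]
Since $\eps^2\le\kappa^2/N=\rho'^4$, Proposition \ref{reg} and \eqref{first} give $\mathcal A\le CM\kappa^2/N$. Hence
\[
4\eps\ell_1+2\sqrt{\ell_1\mathcal A}\le C\kappa\big(\mathsf l+\sqrt{M\mathsf l}\,\big).
\]
The process $X=|\Pi_{\rho'}^\perp D|^2/\rho'^2$ satisfies $\|X\|_p\le C_p$ for all $p<\infty$. For $p\ge1$ we have $4X/M\le\frac12+(8X/M)^p$. So Lemma \ref{det}(iii) and H\"older's inequality yield
\[
8\eps\ell_2\le C\eps N'\mathsf l+\E\int_0^Tq^+\frac{4X}M\dd t\le C\kappa\mathsf l+\tfrac12\cV+C_pM^{-p}.
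\]
Take $p=\max(1,1/\iota)$, so that $M^{-p}\le\eps\le\kappa$. Then \eqref{keyeq} gives
\[
\cV\le C_\iota\,\eps^{8/(k^2+4k+8)-\iota/2}\log(1/\eps).
\]
Since $\iota>0$ is arbitrary, (ii) follows.
\end{proof}

\appendix
\section{A minimax lemma}

We used the following special case of Sion's theorem \cite{Sion}.

\begin{lem}\label{sion}
Let $\mathcal M$ and $\mathcal N$ be nonempty convex subsets of Hausdorff topological vector spaces, with $\mathcal N$ compact. Let $\varphi:\mathcal M\times\mathcal N\to\R$ be continuous and affine in each variable separately. Then
\[
\inf_{x\in\mathcal M}\max_{y\in\mathcal N}\varphi(x,y)=\max_{y\in\mathcal N}\inf_{x\in\mathcal M}\varphi(x,y).
\]
\end{lem}

\end{document}
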